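\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dt}{\delta_t}
\newcommand{\cO}{\mathcal O}
\newcommand{\bw}{\mathbf w}
\newcommand{\bF}{\mathbf F}
\allowdisplaybreaks

\begin{document}

\title[A time step barrier in the OCP for the CH equation]
{A Time Step Barrier for Two Linear Difference Schemes in the Optimal Control of the One-Dimensional Cahn-Hilliard Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{65M06, 65M12, 49M41}
\keywords{Optimal control problem, Cahn-Hilliard equation, Time step restriction, Lower error bound.}

\begin{abstract}
Garai and Mandal proposed two linearly implicit difference schemes for the distributed optimal control of the Cahn-Hilliard equation with interface width $\epsilon$. We show, in one space dimension, that the restriction $\dt=O(\epsilon^2)$ on their time step cannot be removed. Let the target be a constant $m$ with $a=1-3m^2>0$, and let $K>8/a^2$ and $\tau>0$. We give fixed initial states, arbitrarily close to $m$ and of arbitrarily high finite smoothness, with the following property. If $\epsilon$ is small, $K\epsilon^2\le\dt\le\epsilon^\tau$ and $h\le\epsilon\sqrt{8/a}$, then for \emph{every} solution of either scheme the maximum-norm error of the state-adjoint pair exceeds a fixed positive constant. The number $8/a^2$ cannot be lowered. Below it, the same small data admit discrete solutions with error $O(\dt+h^2)$, uniformly in $\epsilon$, on meshes with $h\ge\eta_0\epsilon$, where $\eta_0>2/\sqrt a$.
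\end{abstract}

\maketitle

\section{Introduction}\label{intro}
Let $\Omega=(0,1)$ and $Q=\Omega\times(0,T)$. Our subject is the optimal control problem (OCP)
\begin{equation}\label{OCP}
\min_{u\in L^2(Q)}J(y,u)=\frac12\int_Q(y-\widehat y)^2\,dx\,dt+\frac\lambda2\int_Qu^2\,dx\,dt,
\end{equation}
governed by the Cahn-Hilliard (CH) equation
\begin{equation}\label{state}
\begin{cases}
\partial_ty=\Delta f(y)-\epsilon^2\Delta^2y+u&\text{in }Q,\\
\partial_xy=\partial_x\Delta y=0&\text{on }\partial\Omega\times(0,T),\\
y(\cdot,0)=y_0.
\end{cases}
\end{equation}
Here $f(y)=y^3-y$, the numbers $\lambda,T>0$ are fixed, and $\epsilon\in(0,1]$ is small. For $y_0\in H^2(\Omega)$ with $\partial_xy_0=0$ on $\partial\Omega$, standard arguments \cite{EZ,HW,Tr} show that a minimizer exists. They also show that every minimizer satisfies $p=\lambda u$, where
\begin{equation}\label{adjoint}
\begin{cases}
-\partial_tp=f'(y)\Delta p-\epsilon^2\Delta^2p+\widehat y-y&\text{in }Q,\\
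\partial_xp=\partial_x\Delta p=0&\text{on }\partial\Omega\times(0,T),\\
p(\cdot,T)=0,
\end{cases}
\end{equation}
and that $y,p\in H^1(0,T;L^2)\cap L^2(0,T;H^4)$. We call $(y,p)$ an optimal pair.

The CH equation models phase separation in binary mixtures \cite{CH}. A constant concentration $m$ is spinodal if $a=-f'(m)=1-3m^2$ is positive. Without control, perturbations of such a state grow at rates up to $a^2/(4\epsilon^2)$. An optimal control can suppress this growth, and the controlled state then varies on a time scale of order one. One would like to compute it with a time step $\dt$ that does not depend on $\epsilon$.

Garai and Mandal \cite{GM} discretize \eqref{state}--\eqref{adjoint} by a fully implicit scheme $\textbf S1$ and by two schemes $\textbf S2$, $\textbf S3$ whose state step is linear. For fixed $\epsilon$ they state the bound $C(\dt+h^2)$ for the error
\begin{equation}\label{error}
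\mathcal E=\max_n\big\{\|y^n-Y^n\|_{\infty,h}+\|p^n-P^n\|_{\infty,h}\big\}.
\end{equation}
Their argument requires $\dt=O(\epsilon^2)$, but they report that the schemes remain stable and accurate in experiments with larger steps \cite[Remark 3.5]{GM}. We show that the restriction is necessary for $\textbf S2$ and $\textbf S3$. Take $\widehat y\equiv m$ with $a>0$, and
\begin{equation}\label{example}
y_0(x)=m+\nu\,[x(1-x)]^s,\qquad s\ge11\text{ odd},\quad\nu>0\text{ small}.
\end{equation}
For small $\epsilon$ we prove the following.
\begin{enumerate}
\item Let $K>8/a^2$ and $\tau>0$. If $K\epsilon^2\le\dt\le\epsilon^\tau$ and $h\le\epsilon\sqrt{8/a}$, then every discrete solution has $\mathcal E\ge c>0$, with $c$ independent of $\epsilon$ and $\nu$. This remains true when $\nu$ is replaced by any fixed power $\epsilon^q$ (Theorem \ref{thm:lower}).
\item Let $K<8/a^2$ and $\eta_0>2/\sqrt a$. If $\dt\le K\epsilon^2$ and $h\ge\eta_0\epsilon$, then some discrete solution has $\mathcal E\le C(\dt+h^2)$, with $C$ independent of $\epsilon$ (Theorem \ref{thm:upper}).
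\end{enumerate}
The two ranges of meshes overlap, so the constant $8/a^2$ in the first statement is optimal. Theorem \ref{thm:upper} also shows that it is optimal on fine meshes when the amplitude is a high power of $\epsilon$. The obstruction behind the lower bound, Theorem \ref{thm:div}, needs neither small data nor a constant target.

Let us recall the closest earlier work. The state step of $\textbf S3$ is a splitting of Eyre's type \cite{Eyre}. For uncontrolled phase field equations, such splittings are known to delay the dynamics and to lose accuracy at large steps \cite{XLWB,CLPW,LW}. In our example the exact solution has no fast dynamics to delay, and the failure is caused by pairing the splitting with a different discretization of the adjoint. The compatibility of state and adjoint discretizations is studied in \cite{Hager,TSL}. Step-dependent oscillations in discretized control problems for ordinary differential equations are analyzed in \cite{BM}, and the link between dichotomy and conditioning of linear boundary value problems is classical \cite{dHM}. Those linear ideas suggest the number $8/a^2$, see Section \ref{sec:schemes}. They do not give a lower error bound, because the discrete system is nonlinear, may have many solutions, and has neutral modes whose interactions could cancel the unstable ones. Excluding this cancellation is our main task. We know of no earlier lower bound of this kind for discretizations of \eqref{OCP}--\eqref{state}.

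Section \ref{sec:schemes} recalls the schemes. Section \ref{sec:div} proves the general obstruction, and Section \ref{sec:err} the lower and upper error bounds. Section \ref{sec:ill} applies them to explicit data.

\section{Notation and Difference Schemes}\label{sec:schemes}
Let $h=1/N$, $x_i=ih$, $\dt=T/N_t$ and $t_n=n\dt$. The Neumann conditions are imposed by the usual reflection. Thus all functions on $[0,1]$, and all grid functions, are extended evenly and with period $2$. We write
\[
\Delta_hw_i=h^{-2}(w_{i+1}-2w_i+w_{i-1}),\qquad\|w\|_{\infty,h}=\sup_i|w_i|,
\]
and $y^n,p^n,\widehat Y^n$ are the grid values of $y,p,\widehat y$ at time $t_n$. The constants $c,C>0$ never depend on $\epsilon,\dt,h$ or $n$.

The state equations of $\textbf S2$ and $\textbf S3$ are, respectively,
\begin{align}
\frac{Y^{n+1}-Y^n}{\dt}&=\Delta_h\big((Y^n)^2Y^{n+1}-Y^n\big)-\epsilon^2\Delta_h^2Y^{n+1}+\frac{P^n}\lambda,\label{S2}\\
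\frac{Y^{n+1}-Y^n}{\dt}&=\Delta_h\big((Y^n)^3-3Y^n+2Y^{n+1}\big)-\epsilon^2\Delta_h^2Y^{n+1}+\frac{P^n}\lambda.\label{S3}
\end{align}
Both are coupled with $Y^0=y_0$, $P^{N_t}=0$ and
\begin{equation}\label{dadj}
-\frac{P^{n+1}-P^n}{\dt}=f'(Y^n)\Delta_hP^n-\epsilon^2\Delta_h^2P^n+\widehat Y^{n+1}-Y^{n+1}.
\end{equation}

We treat the two schemes together. For any real $m$, put $a=1-3m^2$ and
\[
W^n=Y^n-m,\qquad V^n=\frac{\epsilon^2}\lambda P^n,\qquad B=-\epsilon^2\Delta_h,\qquad\kappa=\frac{\epsilon^2}{\dt}.
\]
Let $g(w)=6mw+3w^2$, and set
\begin{align*}
b&=m^2,&G^n&=m(W^n)^2+2mW^nW^{n+1}+(W^n)^2W^{n+1}&&\text{for }\textbf S2,\\
b&=2,&G^n&=3m(W^n)^2+(W^n)^3&&\text{for }\textbf S3.
\end{align*}
In terms of the polynomials
\[
\alpha(\xi)=\kappa+b\xi+\xi^2,\qquad\beta(\xi)=\kappa+(a+b)\xi,\qquad\sigma(\xi)=\beta-\alpha=a\xi-\xi^2,
\]
the schemes read
\begin{align}
\alpha(B)W^{n+1}&=\beta(B)W^n+V^n-BG^n,\label{W}\\
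\kappa V^{n+1}&=(\kappa-\sigma(B))V^n+H^n,\label{V}
\end{align}
where $H^n=g(W^n)BV^n+\lambda^{-1}\epsilon^4(Y^{n+1}-\widehat Y^{n+1})$.

On an eigenvector of $B$ with eigenvalue $\xi$, the forward amplification factors of \eqref{W} and \eqref{V} are
\begin{equation}\label{factors}
\rho=\frac\beta\alpha=1+\frac\sigma\alpha,\qquad\rho_A=1-\frac\sigma\kappa .
\end{equation}
One condition is prescribed at each end of the time interval, so one factor should lie inside the unit circle and one outside. When $\sigma>2\kappa$, both lie outside. Since $\max\sigma=a^2/4$, this can happen once $\dt>8\epsilon^2/a^2$.

\begin{definition}
A function $\varphi$ has a break of integer order $s\ge1$ at $x_*\in[0,1]$ if its extension is Lipschitz continuous and
\[
\varphi(x)=\Pi(x)+c_*(x-x_*)_+^s+O(|x-x_*|^{s+1})\qquad(x\to x_*),
\]
where $\Pi$ is a polynomial of degree at most $s$ and $c_*\ne0$.
\end{definition}
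Since $\varphi$ is bounded, the remainder estimate then holds for all real $x$.

\section{Divergence of the Schemes}\label{sec:div}
We need two lemmas. The first is a weighted form of the Carlson-Beurling inequality, cf.\ \cite{BTW}.

\begin{lemma}[Multiplier bound]\label{lem:mult}
Let $k\ge1$, $0<\eta\le M$ and $R=(1-h^2\eta^{-2}\Delta_h)^{-1}$. For $\Phi\in C^{k+1}[0,1]$ we have $(\Phi(R)w)_i=\sum_{j\in\mathbb Z}c_jw_{i+j}$ with
\[
\sum_j|c_j|(1+|j|\eta)^k\le C(k,M)\,\|\Phi\|_{C^{k+1}}.
\]
\end{lemma}
\begin{proof}
We may assume $\Phi(0)=0$. On the sequence $(e^{\mathrm ij\eta\omega})_j$, with $|\omega|\le\pi/\eta$, the operator $-h^2\eta^{-2}\Delta_h$ acts as multiplication by
\begin{equation}\label{symbol}
\xi(\omega)=4\eta^{-2}\sin^2(\eta\omega/2).
\end{equation}
We have $\xi\ge4\omega^2/\pi^2$, $|\xi'|\le2\sqrt\xi$ and $|\xi^{(l)}|\le2M^{l-2}$ for $l\ge2$. Hence the function $\Phi(1/(1+\xi(\omega)))=\sum c_je^{\mathrm ij\eta\omega}$ and its first $k+1$ derivatives are bounded by $C\|\Phi\|_{C^{k+1}}/(1+\omega^2)$. Parseval's identity gives
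\[
\sum_j|c_j|^2(1+|j|\eta)^{2k+2}\le C\eta\|\Phi\|_{C^{k+1}}^2 .
\]
The claim follows from the Cauchy-Schwarz inequality and $\sum_j(1+|j|\eta)^{-2}\le C/\eta$.
\end{proof}

The second lemma shows that a discrete state which stays within a small constant of $y_0$ is, on a shorter window, within a power of $\dt$ of it. Its proof adapts logarithmic convexity \cite{AN} to the maximum norm.

\begin{lemma}[Improvement of closeness]\label{lem:close}
Given $\Lambda,M\ge1$, there are $c_0\in(0,1]$ and $\delta_0>0$ with the following property. Let $\epsilon^2\le\dt\le\delta_0$, $h\le M\epsilon$ and $\|y_0\|_{W^{1,\infty}}\le M$. Suppose that $Y^0=y_0$, that \eqref{S2} or \eqref{S3} holds, and that
\begin{equation}\label{hyp}
d_n:=\|Y^n-y_0\|_{\infty,h}\le c_0,\qquad\|P^n\|_{\infty,h}\le\lambda\dt^{-1/2}
\end{equation}
for $0\le n\le L_*:=\lfloor5\Lambda\log(1/\dt)\rfloor$. Then $d_n\le\dt^{1/3}$ for $n\le\Lambda\log(1/\dt)$.
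\end{lemma}
\begin{proof}
Put $Y^n=y_0$, and thus $d_n=0$, for $n<0$.

\emph{Step 1: a three-level inequality.} We claim that for $\ell\ge1$, $n+\ell\le L_*$ and $r\in[1,2]$,
\begin{equation}\label{three}
d_n\le C_1\ell^7\big(r^\ell d_{n-\ell}+r^{-\ell}d_{n+\ell}\big)+C_1^\ell\Big(\max_{|j-n|\le\ell}d_j^2+\sqrt{\dt}\Big),
\end{equation}
where $C_1\ge2$ depends only on $M$.

Fix a grid point $x'$ and use \eqref{W} with $m=y_0(x')$. Define
\[
\|w\|_*=\sup_i\frac{|w_i|}{1+|x_i-x'|/\sqrt{\dt}},\qquad R_1=(1-\dt\Delta_h)^{-1},\qquad R_2=(1+B)^{-1}.
\]
Since $\kappa\le1$, the symbol of the pair $(R_1,R_2)$ takes values in the triangle $\mathcal T=\{0\le R_1\le R_2\le1\}$. By Lemma \ref{lem:mult}, the operators $e^{\mathrm ijR_1}$ and $e^{\mathrm ijR_2}$ have norm at most $C(1+|j|)^2$ with respect to $\|\cdot\|_*$. Let $\Phi$ be smooth on a fixed neighbourhood of $\mathcal T$. Multiplying it by a cutoff and expanding in a double Fourier series, we obtain
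\begin{equation}\label{calc}
\|\Phi(R_1,R_2)w\|_*\le C\|\Phi\|_{C^7}\|w\|_* .
\end{equation}

Dividing \eqref{W} by $(\kappa+B)(1+B)$ gives
\begin{equation}\label{rec}
\widetilde\alpha W^{j+1}=\widetilde\beta W^j+F^j,
\end{equation}
where
\begin{align*}
\widetilde\alpha&=R_1R_2+b(1-R_1)R_2+(1-R_1)(1-R_2),\\
\widetilde\beta&=R_1R_2+(a+b)(1-R_1)R_2,\\
F^j&=\lambda^{-1}\dt R_1R_2P^j-(1-R_1)R_2G^j\qquad(j\ge0).
\end{align*}
For $j<0$, \eqref{rec} holds with $F^j=(\widetilde\alpha-\widetilde\beta)W^0$. Let $D$ be the last bracket in \eqref{three}. We have $|W^j(x)|\le d_j+M\min(2,|x-x'|)$, and $G^j$ has only quadratic and cubic terms. Hence $\|W^j\|_*\le d_j+M\sqrt{\dt}$, and $\|F^j\|_*\le CD$ for $n-\ell\le j<n+\ell$.

On $\mathcal T$ the three products $R_1R_2$, $(1-R_1)R_2$, $(1-R_1)(1-R_2)$ are nonnegative, and their sum is at least $3/4$. So $\widetilde\alpha$ can vanish only if $b=0$ and the first and third products vanish. In that case $a=1$ and $\widetilde\beta\ge3/4$. By compactness, $\widetilde\alpha^2+\widetilde\beta^2\ge c$ on a neighbourhood of $\mathcal T$, uniformly for $|m|\le M$.

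Iterating \eqref{rec} shows that $\widetilde\alpha^\ell W^n-\widetilde\beta^\ell W^{n-\ell}$ and $\widetilde\beta^\ell W^n-\widetilde\alpha^\ell W^{n+\ell}$ have norm at most $C^\ell D$. Multiply the first by $r^{2\ell}\widetilde\alpha^\ell$ and the second by $\widetilde\beta^\ell$, and add. Then divide by $(r\widetilde\alpha)^{2\ell}+\widetilde\beta^{2\ell}$, whose reciprocal has $C^7$ norm at most $C^\ell$. This yields
\[
\big\|W^n-\Phi_\ell\,(r^\ell W^{n-\ell}+r^{-\ell}W^{n+\ell})\big\|_*\le C^\ell D,\qquad
\Phi_\ell=\frac{(r\widetilde\alpha\widetilde\beta)^\ell}{(r\widetilde\alpha)^{2\ell}+\widetilde\beta^{2\ell}}.
\]
Near any point, $\Phi_\ell=z^\ell/(1+z^{2\ell})$, where $z$ is whichever of $\widetilde\beta/(r\widetilde\alpha)$ and its reciprocal has modulus at most $1$ at that point. Therefore $\|\Phi_\ell\|_{C^7}\le C\ell^7$. Applying \eqref{calc} and evaluating at $x'$ proves \eqref{three}.

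\emph{Step 2: a log-concave barrier.} Let $\gamma=1/(11\Lambda)$ and $\phi(z)=e^{-\gamma z+\sqrt z}$. Choose $c_1\in(0,1/10]$ with $C_1^{c_1}\le e^{\gamma/10}$. Put $c_0=e^{-\gamma z_0}$, where $z_0\ge\gamma^{-2}+1/c_1$ is fixed below. We show by induction on $L=0,\dots,L_*$ that
\begin{equation}\label{barrier}
d_n\le\phi(L-n)\qquad\text{for all }n\le L.
\end{equation}
The case $L=0$ is trivial. If \eqref{barrier} holds for $L-1$, then $d_j\le2\phi(L-j)$ for all $j\le L$. Let $1\le n\le L$ and $z=L-n$. If $z\le z_0$, then $d_n\le c_0\le\phi(z)$.

If $z>z_0$, take $\ell=\lfloor c_1z\rfloor$ and $r^{2\ell}=\phi(z-\ell)/\phi(z+\ell)$. Then $\gamma-z^{-1/2}\le\log r\le\gamma$, so $r\in[1,2]$. Moreover,
\[
\sqrt{\phi(z-\ell)\phi(z+\ell)}\le\phi(z)e^{-\ell^2/(8z^{3/2})},\qquad\sqrt{\dt}\le e^{-1.1\gamma L_*}\le e^{-1.1\gamma z},
\]
and $d_j\le2e^{-0.9\gamma z+\sqrt{2z}}$ for $|j-n|\le\ell$. Thus \eqref{three} gives
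\[
\frac{d_n}{\phi(z)}\le4C_1\ell^7e^{-\ell^2/(8z^{3/2})}+4e^{-0.7\gamma z+2\sqrt{2z}}+e^{-\sqrt z}.
\]
The right side tends to $0$ as $z\to\infty$. We fix $z_0=z_0(\Lambda,M)$ so that it is at most $1$ for $z>z_0$, and \eqref{barrier} follows.

Finally take $L=L_*$ and $n\le\Lambda\log(1/\dt)$. Then $d_n\le2\dt^{4/11}e^{\sqrt{L_*}}\le\dt^{1/3}$ for small $\dt$.
\end{proof}

\begin{theorem}[Divergence of the schemes $\textbf S2$ and $\textbf S3$]\label{thm:div}
Let $a=1-3m^2>0$, $K>8/a^2$, $\tau>0$ and $q\ge0$. Let
\[
y_0=m+\nu\epsilon^q\varphi,\qquad0<\nu\le1,
\]
where $\varphi$ has a break of order $s$ at $x_*$ and $\varphi(x_*)=0$. Assume that the extensions of $\widehat y(\cdot,t)$, $0\le t\le T$, are bounded in $C^k(\mathbb R)$ for an integer $k\ge\max(0,s+q-3)$. Then there are $c_0,\Lambda>0$, independent of $\nu$, and $\epsilon_0>0$ such that the following holds. If $\epsilon\le\epsilon_0$ and
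\begin{equation}\label{regime}
K\epsilon^2\le\dt\le\epsilon^\tau,\qquad h\le\epsilon\sqrt{8/a},
\end{equation}
then every solution of $\textbf S2$ or $\textbf S3$ satisfies, for some $n\le5\Lambda\log(1/\dt)$,
\[
\|Y^n-y_0\|_{\infty,h}>c_0\qquad\text{or}\qquad\|P^n\|_{\infty,h}>\lambda\dt^{-1/2}.
\]
\end{theorem}

The case $q=0$ is that of fixed data. The proof shows that, up to negligible terms, the nonlinearity acts only near finitely many frequencies, and then tests the initial state at another frequency. Similar bookkeeping of frequency clusters is used in the theory of amplitude equations \cite{Eck}.

\begin{proof}
Put $\eta=h/\epsilon$, $\varpi=\dt^{1/3}$, $\zeta=\epsilon^{s+q}$ and $j_*=\lceil3(s+q)/\tau\rceil$. Then $\kappa\le1/K$ and
\[
\varpi^{j_*}\le\zeta\le\epsilon\le\varpi .
\]
We use the variable $X=(x-x_*)/\epsilon$. In this variable the grid has spacing $\eta$ and $B$ has the symbol \eqref{symbol}.

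\emph{Step 1: frequency sets.} For $\theta>0$, let $\psi$ be a smooth function that equals $0$ on $(-\infty,\theta]$ and $1$ on $[2\theta,\infty)$. Define functions of $\xi\ge0$ by
\[
\chi_1=\psi(-\sigma),\quad\chi_2=\psi(\sigma)\psi(2\kappa-\sigma),\quad\chi_3=\psi(\sigma-2\kappa),\quad\chi_0=1-\chi_1-\chi_2-\chi_3 .
\]
Let $\Sigma_1$ be the set of $\omega\in\mathbb R$ for which $\sigma(\xi(\omega))$ is within $2\theta$ of $0$ or of $2\kappa$. It has period $2\pi/\eta$, and it contains $0$ and the support of $\chi_0\circ\xi$. Put $\Sigma_{j+1}=\Sigma_j+\Sigma_j+\Sigma_j$.

Since $\sigma=a^2/4-(\xi-a/2)^2$, the values of $\xi$ on $\Sigma_1$ form at most four intervals of length at most $4\sqrt\theta$. Also
\[
\xi(\omega_2)-\xi(\omega_1)\ge\xi(\omega_2-\omega_1)\ge\frac4{\pi^2}(\omega_2-\omega_1)^2\qquad(0\le\omega_1\le\omega_2\le\pi/\eta).
\]
Modulo its period, $\Sigma_1$ therefore consists of at most eight intervals of length at most $\pi\theta^{1/4}$. So $\Sigma_{j_*+1}$ consists of at most $8^{3^{j_*}}$ intervals of length at most $3^{j_*}\pi\theta^{1/4}$.

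Let $\gamma_0=(a^2/8-1/K)^{1/2}$ and
\[
I_0=\{\omega\in[0,\pi/\eta]:a/2-\gamma_0\le\xi(\omega)\le a/2\}\subset[0,2].
\]
By \eqref{regime}, $\max\xi=4/\eta^2\ge a/2$. Since $|\xi'|\le2$ on $I_0$, this interval has length at least $\gamma_0/2$. On it, $\sigma\ge2\kappa+\gamma_0^2$. We can therefore fix $\theta$, depending only on $j_*$ and $\gamma_0$, such that there is always an open interval $I\subset[0,2]$ with
\begin{equation}\label{I}
|I|\ge c,\qquad I\cap\Sigma_{j_*+1}=\emptyset,\qquad\chi_3\circ\xi=1\text{ on }I.
\end{equation}

\emph{Step 2: a representation formula.} We say that a function of $\xi$ is a multiplier of size $e$ if each of its derivatives with respect to $1/(1+\xi)\in[0,1]$, including the function itself, is $O(e)$ uniformly in $\kappa\in(0,1]$. We identify it with the corresponding function of $B$. Let
\[
\bw^n=(W^n,(1+B)V^n),\qquad\bF^n=(G^n,H^n).
\]
We claim that there is $\varrho\in(0,1)$, depending only on $\theta$ and $m$, such that for $0\le n\le n_1\le N_t$ and $i=1,2,3$,
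\begin{equation}\label{repr}
\chi_i\bw^n=E_i^nW^0+\widetilde E_i^n\bw^{n_1}+\sum_{l=0}^{n_1-1}E_i^{n,l}\bF^l,\qquad E_3^n=0.
\end{equation}
Here the entries of $E_i^n$, $\widetilde E_i^n$ and $E_i^{n,l}$ are multipliers of sizes $\varrho^n$, $\varrho^{n_1-n}$ and $\varrho^{|n-l|}$.

On the support of $\chi_1$ we have $\sigma\le-\theta$, so that $0<\rho\le1-c$ and $0<\rho_A^{-1}\le(1+\theta)^{-1}$. We solve
\begin{equation}\label{Vback}
(1+\xi)V^n=\rho_A^{-1}(1+\xi)V^{n+1}-\frac{1+\xi}{\kappa-\sigma}H^n
\end{equation}
backward from $n_1$. Then we solve $W^{n+1}=\rho W^n+\alpha^{-1}(V^n-\xi G^n)$ forward from $0$.

On the support of $\chi_2$ we have $\theta\le\sigma\le2\kappa-\theta$, so that $\kappa\ge\theta$, $0<\rho^{-1}\le1-c$ and $|\rho_A|\le1-\theta$. With $U^n=\alpha(\rho-\rho_A)W^n+V^n$, the system becomes
\begin{align*}
U^{n+1}&=\rho U^n-(\rho-\rho_A)\xi G^n+\kappa^{-1}H^n,\\
W^{n+1}&=\rho_AW^n+\alpha^{-1}(U^n-\xi G^n).
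\end{align*}
We solve the first equation backward and the second forward.

On the support of $\chi_3$ we have $\sigma\ge2\kappa+\theta$, so that $0<\rho^{-1}\le1-c$ and $|\rho_A^{-1}|\le(1+\theta)^{-1}$. We solve both \eqref{Vback} and $W^n=\rho^{-1}W^{n+1}-\beta^{-1}(V^n-\xi G^n)$ backward. The initial state does not enter, so $E_3^n=0$.

In each case the coefficients are rational in $\xi$, with denominators bounded away from zero on the support in question. In the first case they are also regular at $\xi=\infty$, and in the other two the support is bounded. A derivative of order $l$ of the $j$th power of a contraction factor is $O((1+j)^l(1-c)^j)$. Summing the geometric series gives \eqref{repr}.

Now let $n_0$ be the least integer with $\varrho^{n_0}\le\epsilon\zeta$. Since $\log(1/\epsilon)\le\tau^{-1}\log(1/\dt)$, we can fix $\Lambda\ge1$ with $j_*n_0\le\Lambda\log(1/\dt)$ for small $\epsilon$. Let $c_0$ be given by Lemma \ref{lem:close} with $M=\max(1+\|\varphi\|_{W^{1,\infty}},\sqrt{8/a})$. Neither constant depends on $\nu$. Suppose that the theorem fails for them. Then there are solutions satisfying \eqref{hyp} along a sequence $\epsilon\to0$.

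\emph{Step 3: local smallness.} For functions on the infinite grid, write $w=\cO(e)$ if $|w(X)|\le Ce(1+|X|)^C$. By the spectrum of $w$ we mean the support of its distributional Fourier transform, a set of period $2\pi/\eta$. The spectrum of a product lies in the sum of the spectra, and the spectrum of a polynomial lies in $\Sigma_1$. By Lemma \ref{lem:mult}, a multiplier of size $e$ maps $\cO(e')$ to $\cO(ee')$. It does not enlarge the spectrum.

Lemma \ref{lem:close} and $|y_0-m|\le M\epsilon|X|$ give $W^n=\cO(\varpi)$ for $n\le j_*n_0$. By \eqref{hyp}, $\|V^n\|_{\infty,h}\le\sqrt{\dt}$. Equation \eqref{V} then gives
\[
\|B^2V^n\|_{\infty,h}\le C\big(\|BV^n\|_{\infty,h}+\sqrt{\dt}\big).
\]
For $t>0$, the operator $(1+tB)^{-1}$ has maximum norm at most $1$ by the discrete maximum principle. Writing $B=(1+tB)^{-1}(B+tB^2)$, we get
\[
\|BV^n\|_{\infty,h}\le\tfrac2t\|V^n\|_{\infty,h}+t\|B^2V^n\|_{\infty,h}.
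\]
A small fixed $t$ yields $\|BV^n\|_{\infty,h}\le C\sqrt{\dt}$. Hence
\begin{equation}\label{small}
\bw^n=\cO(\varpi)\qquad(n\le j_*n_0).
\end{equation}
The assumptions on the data and Taylor's formula give
\begin{equation}\label{data}
W^0=\Pi_0+\nu c_*\zeta X_+^s+\cO(\epsilon\zeta),\qquad\epsilon^4(m-\widehat Y^n)=\widehat\Pi_n+\cO(\epsilon\zeta),
\end{equation}
with polynomials $\Pi_0,\widehat\Pi_n=\cO(\epsilon)$.

\emph{Step 4: localization in frequency.} We show for $j=1,\dots,j_*$ that
\begin{equation}\label{ind}
\bw^n=\bw_j^n+\cO(\varpi^j+\zeta)\qquad\text{for }n\le(j_*+1-j)n_0,
\end{equation}
where $\bw_j^n=\cO(\varpi)$ has spectrum in $\Sigma_j$. For $j=1$ this is \eqref{small}, with $\bw_1^n=0$.

Assume \eqref{ind} for some $j$, and let $n_1=(j_*+1-j)n_0$. For $l<n_1$, let $\bF_j^l$ be obtained from $\bF^l$ on replacing $\bw$ by $\bw_j$ and $\epsilon^4(m-\widehat Y^{l+1})$ by $\widehat\Pi_{l+1}$. Each term of $\bF^l$ that involves $\bw$ is quadratic, or cubic, or linear with the factor $\epsilon^4$. Hence
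\begin{equation}\label{F}
\bF^l=\bF_j^l+\cO(\varpi^{j+1}+\varpi\zeta),
\end{equation}
and $\bF_j^l=\cO(\varpi)$ has spectrum in $\Sigma_{j+1}$. For $n\le n_1-n_0$, the terms of \eqref{repr} that contain $\bw^{n_1}$ are $\cO(\epsilon\zeta)$. So \eqref{repr}, \eqref{data} and \eqref{F} give \eqref{ind} for $j+1$, with
\[
\bw_{j+1}^n=\chi_0\bw^n+\sum_{i=1}^3\Big(E_i^n\Pi_0+\sum_lE_i^{n,l}\bF_j^l\Big).
\]

\emph{Step 5: the contradiction.} Use \eqref{repr} with $i=3$, $n=0$, $n_1=n_0$, together with \eqref{F} for $j=j_*$. Since $E_3^0=0$ and $\varpi^{j_*}\le\zeta$, the function $\chi_3W^0$ differs by $\cO(\varpi\zeta)$ from a function with spectrum in $\Sigma_{j_*+1}$. By \eqref{I}, the latter has no spectrum in $I$, and neither have $(1-\chi_3)W^0$ and $\Pi_0$. Comparing with \eqref{data} and dividing by $\zeta$, we find
\begin{equation}\label{last}
\nu c_*X_+^s=w+\cO(\varpi),\qquad\text{where $w$ has no spectrum in }I.
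\end{equation}
Pass to a subsequence along which $\eta$ tends to some $\eta_*\ge0$, and along which the endpoints of $I$ and the offset of the grid converge. The measures with masses $\eta(X_i)_+^s$ at the grid points $X_i$ converge, as tempered distributions, to a nonzero measure $\mathfrak m$. It is $X_+^s\,dX$ if $\eta_*=0$, and the analogous lattice measure otherwise. By \eqref{last}, the Fourier transform of $\mathfrak m$ vanishes on a nonempty open interval.

The same is then true for the difference of $\mathfrak m$ of order $s+1$ with step $\eta_*$, or for its derivative of order $s+1$ if $\eta_*=0$. But this is a nonzero measure with compact support, whose Fourier transform is entire and not identically zero. This contradiction proves the theorem.
\end{proof}

\section{Error Bounds for the Schemes}\label{sec:err}
To pass from Theorem \ref{thm:div} to the error \eqref{error}, we must control the exact solution uniformly in $\epsilon$. In this section $\widehat y\equiv m$ and $a=1-3m^2>0$. We begin with a single Fourier mode.

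\begin{lemma}[Stability of one mode]\label{lem:mode}
Let $\varsigma\ge0$, $\dt\varsigma\le2-\gamma$ and $1\le A\le A_0$, with fixed $\gamma>0$ and $A_0$. Put $\Gamma=1+\varsigma$. For $\dt$ small, independently of $\varsigma$ and $A$, the scalar problem
\begin{equation}\label{mode}
\begin{aligned}
A\frac{W^{n+1}-W^n}{\dt}&=\varsigma W^n+\frac{P^n}\lambda+r_1^n,\\
\frac{P^{n+1}-P^n}{\dt}&=-\varsigma P^n+W^{n+1}+r_2^n,
\end{aligned}
\end{equation}
with $W^0$ given and $P^{N_t}=0$, has a unique solution. It satisfies
\begin{multline*}
\max_n|W^n|+\max_n\frac{(1+\Gamma t_n)^2}\Gamma|P^n|\\
\le C\Big(|W^0|+\max_n\frac{|r_1^n|}\Gamma+\max_n\frac{(1+\Gamma t_n)^2}{\Gamma^2}|r_2^n|\Big),
\end{multline*}
where $C=C(\lambda,T,\gamma,A_0)$. The same holds, for all $\varsigma\ge0$, for the corresponding differential equations with $A=1$ and continuous $r_1,r_2$.
\end{lemma}
\begin{proof}
Normalize the bracket on the right to be at most $1$. The step from $(W^n,P^n)$ to $(W^{n+1},P^{n+1})$ has the matrix
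\[
\begin{pmatrix}\rho&b_1\\b_2&\rho'\end{pmatrix},\quad\rho=1+\frac{\dt\varsigma}A,\quad b_1=\frac{\dt}{\lambda A},\quad b_2=\dt\rho,\quad\rho'=1-\dt\varsigma+\dt b_1 .
\]
Let $e$ be the positive root of $e(e+\rho-\rho')=b_1b_2$, and put $e_1=e/b_2$, $e_2=e/b_1$. The variables $U=W+e_1P$ and $S=P-e_2W$ diagonalize the step, with eigenvalues
\[
z_+=\rho+e,\qquad z_-=\rho'-e=(1-\dt\varsigma)\frac\rho{\rho+e}.
\]
The equation for $e$ gives $e\asymp\dt/\Gamma$, and so $e_1,e_2\asymp1/\Gamma$. Since $|1-\dt\varsigma|\le1-c\dt\varsigma$, it follows that $z_+\ge1+c\dt\Gamma$ and $|z_-|\le1-c\dt\Gamma$.

The forcing of $U$ is $O(\dt\Gamma)$, and that of $S$ is $O(\dt\Gamma^2(1+\Gamma t_n)^{-2})$. Here we used $1+\Gamma t_n\le(1+T)\Gamma$. Summation gives
\[
U^n=z_+^{n-N_t}U^{N_t}+O(1),\qquad S^n=z_-^nS^0+O\big(\Gamma(1+\Gamma t_n)^{-2}\big).
\]
The boundary conditions are $U^0-e_1S^0=(1+e_1e_2)W^0$ and $e_2U^{N_t}+S^{N_t}=0$. They become
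\begin{equation}\label{bc}
z_+^{-N_t}U^{N_t}-e_1S^0=O(1),\qquad e_2U^{N_t}+z_-^{N_t}S^0=O(1/\Gamma).
\end{equation}
The determinant $e_1e_2+(z_-/z_+)^{N_t}$ is at least $e_1e_2/2$. This is clear if $z_-\ge0$. If $z_-<0$, it holds because $\Gamma>1/\dt$ is large and $|z_-|^{N_t}\le\exp(-c\Gamma T)$. Cramer's rule gives $U^{N_t}=O(1)$ and $S^0=O(\Gamma)$. The estimate now follows from
\[
W=\frac{U-e_1S}{1+e_1e_2},\qquad P=\frac{S+e_2U}{1+e_1e_2}.
\]
For the differential equations, sample a solution and let $\dt\to0$. The resulting estimate implies uniqueness, and hence existence.
\end{proof}

We sum over the modes in Wiener algebras, following an idea of Duchon and Robert \cite{DR}. For $w=\sum_kw_k(t)e^{\mathrm i\pi kx}$ let
\[
|w|_j=\sum_k(1+|k|)^j\sup_t|w_k(t)|.
\]
For grid functions we take $-N<k\le N$ and $t=t_n$. These norms are submultiplicative, and sampling on the grid does not increase them. For $j\ge4$ put
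\begin{align*}
\|(w,p)\|_{\mathcal X_j}&=|w|_j+|p|_{j-2}+|t^2p|_{j+2},\\
\|(r_1,r_2)\|_{\mathcal Y_j}&=|r_1|_{j-2}+|r_2|_{j-4}+|t^2r_2|_j .
\end{align*}
If each mode $k$ satisfies the assumptions of Lemma \ref{lem:mode} with $\varsigma\asymp k^2$, then
\begin{equation}\label{lin}
\|(W,P)\|_{\mathcal X_j}\le C\big(|W^0|_j+\|(r_1,r_2)\|_{\mathcal Y_j}\big).
\end{equation}
The nonlinear terms of the schemes are $r_1^n=\Delta_hG^n$ and $r_2^n=-g(W^n)\Delta_hP^n$. Those of the continuous system are $\Delta(3mw^2+w^3)$ and $-g(w)\Delta p$. In both cases they are sums of bounded quadratic and cubic maps from $\mathcal X_j$ to $\mathcal Y_j$. On a small ball, their Lipschitz constant is thus at most $C$ times the radius.

\begin{lemma}[The optimal pair]\label{lem:exact}
Let $|\varphi|_{10}<\infty$. There are $\nu_0,C>0$ such that, for $y_0=m+\nu\varphi$ with $0<\nu\le\nu_0$ and for all $\epsilon\in(0,1]$, there is a pair $(\widetilde y,\widetilde p)$ with
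\begin{equation}\label{smooth}
|\partial_t^l(\widetilde y-m)|_{10-2l}+|\partial_t^l\widetilde p|_{8-2l}\le C\nu\qquad(l=0,1,2)
\end{equation}
such that every optimal pair satisfies
\begin{equation}\label{near}
\|y-\widetilde y\|_{L^\infty(Q)}+\|p-\widetilde p\|_{L^\infty(Q)}\le C\nu\epsilon^4 .
\end{equation}
Moreover, $|y(x,t)-y_0(x)|\le C\nu(t+\epsilon^4)$ and $|p|\le C\nu$.
\end{lemma}
\begin{proof}
Let $\mu=\pi^2k^2$, and let $D_\epsilon$ be the Fourier multiplier $\mu\min(\epsilon^2\mu,a/2)$. In \eqref{state}--\eqref{adjoint} with $u=p/\lambda$, replace $\epsilon^2\Delta^2$ by $D_\epsilon$. The modes of the linearization at $(m,0)$ then have $\varsigma\in[a\mu/2,a\mu]$. By \eqref{lin} and the contraction principle in $\mathcal X_{10}$, the modified system has a solution $(\widetilde y,\widetilde p)$ satisfying \eqref{smooth} for $l=0$. The equations give the cases $l=1,2$.

The symbol of $\epsilon^2\Delta^2-D_\epsilon$ lies between $0$ and $C\epsilon^6\mu^4$. Hence
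\[
E_1=(\epsilon^2\Delta^2-D_\epsilon)\widetilde y,\qquad E_2=(\epsilon^2\Delta^2-D_\epsilon)\widetilde p
\]
are bounded by $CE$, where $E=\nu\epsilon^6$. The function $\widetilde y$ is the state of the control $\widetilde u=\widetilde p/\lambda+E_1$.

We next use the smallness of the adjoint to locate all global minimizers, in the spirit of \cite{ADH}. Let $(y,u)$ be optimal, and put $z=y-\widetilde y$, $v=u-\widetilde u$ and $F=f(y)-f(\widetilde y)$. Then
\begin{equation}\label{z}
\partial_tz+\epsilon^2\Delta^2z=\Delta F+v,\qquad z(\cdot,0)=0.
\end{equation}
Below, $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(Q)$. Expanding $J$ and testing \eqref{z} with $\widetilde p$ gives
\begin{multline}\label{gap}
0\ge J(y,u)-J(\widetilde y,\widetilde u)\\
=\tfrac12\|z\|^2+\tfrac\lambda2\|v\|^2+(E_2,z)+\lambda(E_1,v)-(\Delta\widetilde p,3\widetilde yz^2+z^3).
\end{multline}
Since $J(y,u)\le J(\widetilde y,\widetilde u)\le C\nu^2$, the spatial mean $\bar z$ satisfies $|\bar z|\le\sqrt T\|v\|\le1$ for small $\nu_0$. Young's inequality then gives
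\[
F\,(z-\bar z)\ge\tfrac12z^4-Cz^2-C\bar z^2 .
\]
Testing \eqref{z} with $(-\Delta)^{-1}(z-\bar z)$, we obtain $\int_Qz^4\le C(\|z\|^2+\|v\|^2)$. As $|z|^3\le z^2+z^4$ and $|\Delta\widetilde p|\le C\nu$, the last term of \eqref{gap} can be absorbed. Hence
\[
\|z\|+\|v\|\le CE .
\]

Now work on the largest initial time interval on which $|z|\le1$. There $|F|\le C|z|$ and $|\partial_xF|\le C(|z|+|\partial_xz|)$. Testing \eqref{z} with $z$ gives
\[
\sup_t\|z(t)\|_{L^2(\Omega)}^2+\epsilon^2\|\Delta z\|^2\le C\epsilon^{-2}E^2,
\]
and so $\|\partial_xz\|^2\le\|z\|\|\Delta z\|\le C\epsilon^{-2}E^2$. Testing with $-\Delta z$ gives
\[
\sup_t\|\partial_xz(t)\|_{L^2(\Omega)}^2\le C\epsilon^{-2}\|\partial_xF\|^2+C\|v\|\|\Delta z\|\le C\epsilon^{-4}E^2 .
\]
Thus $|z|\le C\nu\epsilon^4<1$, and the interval is all of $[0,T]$.

Finally, $\mathfrak z=p-\widetilde p=\lambda(v+E_1)$ satisfies $\|\mathfrak z\|\le CE$, $\mathfrak z(\cdot,T)=0$ and
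\[
-\partial_t\mathfrak z+\epsilon^2\Delta^2\mathfrak z-f'(y)\Delta\mathfrak z=(f'(y)-f'(\widetilde y))\Delta\widetilde p-z-E_2 .
\]
The right side has norm at most $CE$. Testing with $\mathfrak z$ gives
\[
\sup_t\|\mathfrak z(t)\|_{L^2(\Omega)}^2+\epsilon^2\|\Delta\mathfrak z\|^2\le C\epsilon^{-2}E^2,
\]
and testing with $-\Delta\mathfrak z$ then gives $\sup_t\|\partial_x\mathfrak z(t)\|_{L^2(\Omega)}^2\le C\epsilon^{-4}E^2$. This proves \eqref{near}. The last assertion follows from \eqref{smooth}, \eqref{near} and $\widetilde y(\cdot,0)=y_0$.
\end{proof}

In the next two theorems, $\mathcal E$ may be measured against any optimal pair.

\begin{theorem}[Lower bound above the threshold]\label{thm:lower}
Let $\widehat y\equiv m$, $a=1-3m^2>0$, $K>8/a^2$, $\tau>0$ and $q\ge0$. Let $y_0=m+\nu\epsilon^q\varphi$ with $0<\nu\le\min(1,\nu_0)$, where $|\varphi|_{10}<\infty$ and $\varphi$ has a break at one of its zeros. There is $c>0$, independent of $\nu$, such that for all sufficiently small $\epsilon$ and all meshes satisfying \eqref{regime}, every solution of $\textbf S2$ or $\textbf S3$ has
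\[
\mathcal E\ge c .
\]
\end{theorem}
\begin{proof}
Let $n$ be the index given by Theorem \ref{thm:div}. Then $t_n\le5\Lambda\dt\log(1/\dt)$, which tends to $0$ with $\epsilon$. By Lemma \ref{lem:exact}, $\|y^n-y_0\|_{\infty,h}\le c_0/2$ and $\|p^n\|_{\infty,h}\le C$ for small $\epsilon$. Either alternative of Theorem \ref{thm:div} therefore gives $\mathcal E\ge c_0/2$.
\end{proof}

\begin{theorem}[Convergence below the threshold]\label{thm:upper}
Let $\widehat y\equiv m$, $a=1-3m^2>0$ and $|\varphi|_{10}<\infty$. The following statements hold for both $\textbf S2$ and $\textbf S3$ when $\epsilon$ is sufficiently small.
\begin{enumerate}
\item[(i)] Let $K<8/a^2$ and $\eta_0>2/\sqrt a$. There is $\nu_1>0$, independent of $\epsilon$, such that for $y_0=m+\nu\varphi$ with $0<\nu\le\nu_1$, and for $\dt\le K\epsilon^2$, $h\ge\eta_0\epsilon$, the scheme has a solution with
\[
\mathcal E\le C\nu(\dt+h^2).
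\]
\item[(ii)] Let $r\ge2$. There is $q_0=q_0(r)$ such that for $y_0=m+\epsilon^q\varphi$ with $q>q_0$, and for $\epsilon^r\le\dt\le8\epsilon^2/a^2$, $h\ge\epsilon^r$, the scheme has a solution with $\mathcal E\le\epsilon^{q-q_0}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mu=4h^{-2}\sin^2(\pi kh/2)\asymp k^2$. Mode $k$ of either scheme has the form \eqref{mode} with
\[
\varsigma=\mu(a-\epsilon^2\mu)\le\frac{a^2}{4\epsilon^2},\qquad A=1+\dt\mu(b+\epsilon^2\mu).
\]

(i) Here $\epsilon^2\mu\le4/\eta_0^2<a$. Hence $\varsigma\asymp k^2$, $A\le C$ and $\dt\varsigma\le Ka^2/4<2$. By \eqref{lin} and the contraction principle, the scheme has a solution with $\|(W,P)\|_{\mathcal X_4}\le C\nu$. The grid values of $(\widetilde y-m,\widetilde p)$ obey the same bound and the same boundary conditions.

We insert these grid values into the scheme. On $e^{\mathrm i\pi kx}$, the operator $\Delta_h-\Delta$ is bounded by $Ch^2k^4$, and both $D_\epsilon$ and $\epsilon^2\Delta_h^2$ are bounded by $C\epsilon^2k^4\le Ch^2k^4$. Taylor's formula in time and \eqref{smooth} therefore show that both residuals are at most $C\nu(\dt+h^2)$ in $|\cdot|_4$, and hence in $\mathcal Y_4$. Subtract the two systems, apply \eqref{lin}, and absorb the nonlinear terms. The difference is then at most $C\nu(\dt+h^2)$ in $\mathcal X_4$. Together with \eqref{near} and $\epsilon^4\le Ch^2$, this proves (i).

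(ii) We use the notation of the proof of Lemma \ref{lem:mode}. Now $\varsigma$ may be negative, but $\dt\varsigma\le2$ and $\rho=\beta/\alpha>0$. At $1$ and $-1$, the characteristic polynomial of the step matrix takes the values
\[
-\frac{\dt^2\varsigma^2}A-\dt b_1<0\qquad\text{and}\qquad(1+\rho)(2-\dt\varsigma)+\dt b_1>0 .
\]
Thus $|z_-|<1<z_+$. The numbers $\rho,b_1,b_2,e,e_1,e_2$ all lie between $\epsilon^C$ and $\epsilon^{-C}$, with $C=C(r)$. If $z_-<0$, then $\dt\varsigma>1$. This forces $\epsilon^2\mu<a$, so that $A$ is bounded and $z_+\ge1+c$. In that case $|z_-/z_+|^{N_t}\le\exp(-c/\epsilon^2)$. The determinant of \eqref{bc} is therefore again at least $e_1e_2/2$.

There are at most $\epsilon^{-C}$ modes and time levels. So the linear solution operator has norm at most $\epsilon^{-C}$ in the maximum norm. On a small ball, the nonlinear terms have Lipschitz constant at most $Ch^{-2}$ times the radius. For large $q$, the contraction principle gives a solution with $|W|+|P|\le\epsilon^{q-C}$. By Lemma \ref{lem:exact}, $|y-m|+|p|\le C\epsilon^q$, and (ii) follows.
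\end{proof}

\begin{remark}
All proofs are unchanged if $f'(Y^n)$ in \eqref{dadj} is replaced by $f'(Y^{n+1})$, the variant suggested in \cite[Remark 3.7]{GM}. They are also unchanged if the constants $2$ and $3$ in front of $Y^{n+1}$ and $Y^n$ in \eqref{S3} are replaced by $b$ and $b+1$, for any fixed $b>0$. A larger stabilization constant therefore does not move the threshold.
\end{remark}

\begin{remark}
The failure is not caused by the state step alone. Let $\widehat y\equiv m$, $y_0=m+\epsilon^q\varphi$ and $\dt,h\ge\epsilon^r$. Minimize the discretized cost subject to \eqref{S2} or \eqref{S3}, with $P^n/\lambda$ as the control. The trajectory with $Y^n=m$ for $n\ge1$ has cost at most $\epsilon^{2q-C(r)}$. So every minimizer has $\mathcal E\le\epsilon^{q-C(r)}$, however large $\dt/\epsilon^2$ is. For $\textbf S1$, the two factors corresponding to \eqref{factors} are reciprocal, and our lower bound does not apply.
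\end{remark}

\section{Illustration}\label{sec:ill}
\subsection{A polynomial initial state}
Let $\varphi(x)=[x(1-x)]^s$ with $s\ge11$ odd, as in \eqref{example}. All its derivatives of order less than $s$ vanish on $\partial\Omega$. Near $0$, its even extension equals
\[
|x|^s(1-|x|)^s=-x^s+2x_+^s+O(|x|^{s+1}),
\]
so it has a break of order $s$ at the zero $x_*=0$. Its Fourier coefficients are $O(|k|^{-s-1})$, so $|\varphi|_{10}<\infty$. Theorems \ref{thm:lower} and \ref{thm:upper} thus give the two statements of the introduction.

For instance, take $\widehat y=0$ and $y_0=\nu[x(1-x)]^{11}$ with $\nu$ small and fixed, and let $2.1\epsilon\le h\le2.8\epsilon$. As $\epsilon\to0$, both schemes have solutions with $\mathcal E=O(\epsilon^2)$ if $\dt\le7.9\epsilon^2$. If $8.1\epsilon^2\le\dt\le\epsilon$, all their solutions have $\mathcal E\ge c$, and refining the spatial mesh does not help. On meshes with $h\asymp\epsilon^2$, the same change of behaviour occurs for $y_0=\epsilon^q[x(1-x)]^{11}$ with $q$ large.

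\subsection{The experiments of Garai and Mandal}
One test in \cite{GM} uses the target $\widehat y=(t^2+1)\sin(\pi x)$. Suppose that it is started from $y_0=\sin(\pi x)$. Then Theorem \ref{thm:div} applies with $m=q=0$, $s=1$ and $x_*=0$. In the regime \eqref{regime} with $K>8$, within $O(\log(1/\dt))$ steps either the state moves by a fixed amount or the adjoint exceeds $\lambda\dt^{-1/2}$.

This is consistent with the computations in \cite{GM}. The runs for the various targets there have $\dt<0.11\epsilon^2$. In the temporal accuracy test, where $\epsilon=0.05$ and $T=0.1$, a step above $8\epsilon^2$ would mean at most four time steps.

\section{Conclusions}
In one space dimension, the schemes $\textbf S2$ and $\textbf S3$ cannot converge uniformly in $\epsilon$ near a spinodal constant $m$ without a restriction $\dt=O(\epsilon^2)$. In the regime \eqref{regime} with $K>8/f'(m)^2$, every discrete solution has an error of order one for the data \eqref{example}. The constant is optimal, both for fixed small data with $2/\sqrt a<h/\epsilon\le\sqrt{8/a}$ and for polynomially small data on finer meshes. We have not treated fixed data on fine meshes below the threshold, lower bounds for data whose even extension is $C^\infty$, or two space dimensions.

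\end{document}
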